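# Analyzing Implicit Gradients with a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit MAML computes a meta-gradient by approximately solving a regularized learning problem and then a linear system. Rajeswaran, Finn, Kakade and Levine proved that it reaches accuracy $\epsilon$ with $\tilde O(\sqrt\kappa\log(1/\epsilon))$ gradient computations and the memory of two gradients. Their proof and its refinements combine imported solver rates with a perturbation bound for the inverse Hessian. We give a proof that needs neither. The potential argument for Nesterov's method can be centered at any point, and we center it at the true meta-gradient. The theorem then follows from one inequality, proved here in full and applied twice. The resulting iteration counts are smaller than the original ones, and the hypotheses are weaker.

## 1 Introduction

Optimization-based meta-learning trains a model so that it adapts well to new tasks [4]. This requires differentiating the outcome of adaptation with respect to the meta-parameters. Implicit MAML (iMAML) [12] does so without storing the adaptation path. Its main theorem shows that the meta-gradient is accurate even though both the inner problem and the associated linear system are solved inexactly.

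The difficulty is that the second solver is given the wrong problem, since its matrix and right-hand side are evaluated at an inexact inner solution. The usual analysis introduces the exact solution of this wrong problem and quotes a rate of convergence towards it. A separate argument then bounds its distance from the meta-gradient by comparing two inverse Hessians.

The contribution of this note is a proof in which that intermediate solution never appears. Accelerated gradient descent approaches *every* point at which the gradient of its objective is small, and a one-line computation shows that the true meta-gradient is such a point. This has three benefits. First, no inverse Hessians are compared, so the inner error need not be small. Second, one lemma covers both stages and both choices of linear solver. Finally, the whole argument fits in about a page, including the accelerated rate and the differentiability of the inner solution. Beyond calculus, it uses only the fact that conjugate gradient minimizes over a Krylov space.

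## 2 Problem Formulation and Notations

### 2.1 The Bi-Level Problem

Fix a task, meta-parameters $\theta\in\mathbb R^d$, and $\lambda>0$. Let $\hat{\mathcal L}$ be the training loss and $\mathcal L$ the differentiable test loss. Define

$$
G(\phi,\theta)=\hat{\mathcal L}(\phi)+\frac\lambda2\|\phi-\theta\|^2,\qquad
\phi^\star=\mathcal Alg^\star(\theta)=\operatorname*{argmin}_\phi G(\phi,\theta). \tag{1}
$$

The goal is to compute the total derivative $g^\star=\boldsymbol d_\theta\,\mathcal L(\mathcal Alg^\star(\theta))$.

### 2.2 Curvature

Norms are Euclidean or spectral, and logarithms are natural. Fix $0<\mu\le\beta$ and set

$$
\kappa=\beta/\mu,\qquad q_k=\sqrt{2\kappa}\;e^{-k/(2\sqrt\kappa)}.
$$

Call $f:\mathbb R^d\to\mathbb R$ *regular* if it is twice differentiable and $\mu I\preceq\nabla^2f\preceq\beta I$ everywhere. We assume throughout that $G(\cdot,\theta)$ is regular. Its Hessian $H(\phi)=\lambda I+\nabla^2\hat{\mathcal L}(\phi)$ does not depend on $\theta$.

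## 3 The Analysis of Implicit MAML

### 3.1 Meta-Gradient Computation

The algorithm rests on the following well-known equation. All proofs are in Appendix D.

**Lemma 1 (Meta-gradient equation).** *The meta-gradient exists and satisfies*

$$
H(\phi^\star)\,g^\star=\lambda\nabla\mathcal L(\phi^\star). \tag{3}
$$

The procedure of [12] solves an approximation of (3) by Nesterov's accelerated gradient descent (AGD) or by conjugate gradient (CG).

> **Algorithm 1: Implicit meta-gradient [12]**
>
> **Input:** starting points $\phi_0,g_0$ and integers $m,n\ge0$.
>
> 1. Obtain $\phi$ by $m$ steps of AGD on $G(\cdot,\theta)$, started at $\phi_0$.
> 2. Obtain $g$ by $n$ steps of AGD or CG, started at $g_0$, on
> $$Q(w)=\tfrac12w^\top H(\phi)\,w-\lambda\,w^\top\nabla\mathcal L(\phi). \tag{2}$$
> 3. Return $g$.

### 3.2 Theory

Both objectives in Algorithm 1 are regular, so the next lemma applies to both. The point $u$ need not be a minimizer.

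**Lemma 2 (Tracking an arbitrary point).** *Let $f$ be regular. Let $\hat x$ be the result of $k$ steps from $x_0$ of AGD or, if $f$ is quadratic, of CG. Then for every $u\in\mathbb R^d$,*

$$
\|\hat x-u\|\le\frac2\mu\|\nabla f(u)\|+q_k\|x_0-u\|. \tag{4}
$$

In the first stage we take $u=\phi^\star$, where the gradient vanishes. In the second we take $u=g^\star$, where (3) gives

$$
\nabla Q(g^\star)=\big(H(\phi)-H(\phi^\star)\big)g^\star-\lambda\big(\nabla\mathcal L(\phi)-\nabla\mathcal L(\phi^\star)\big). \tag{5}
$$

The first stage has made this vector small, which yields the main theorem of [12].

**Theorem 1 (Informal statement).** *Let $\mathcal L$ be $B$-Lipschitz and $L$-smooth, let $\nabla^2\hat{\mathcal L}$ be $\rho$-Lipschitz, and let $\|\phi^\star\|\le D$. Then Algorithm 1 attains $\|g-g^\star\|\le\epsilon$ at the cost of*

$$
O\!\left(\sqrt\kappa\,\log\frac{\mathrm{poly}(\kappa,D,B,L,\rho,1/\mu,\lambda)}{\epsilon}\right)
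$$

*gradient computations of $\hat{\mathcal L}$ and $2\,\mathrm{Mem}(\nabla\hat{\mathcal L})$ memory, when Hessian-vector products are computed in reverse mode.*

The formal version is Theorem 2 in Appendix D. Appendix A checks that it implies the original statement with the original constants.

## 4 Discussion

The shortest earlier route to the theorem that we know replaces the perturbation lemma of [12] by the identity $A^{-1}-M^{-1}=A^{-1}(M-A)M^{-1}$, as in [3, 5]. It then imports the solver rates. Table 1 compares what each proof needs.

**Table 1:** Ingredients of the proofs.

| Ingredient | Original proof [12] | Route through [3, 5] | This note |
|---|---|---|---|
| Differentiability of $\mathcal Alg^\star$ | assumed | implicit function theorem | one Taylor expansion |
| Exact minimizer of $Q$ | introduced and bounded | introduced and bounded | not used |
| Difference of inverse Hessians | local estimate | identity above | not used |
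| Rate of AGD | quoted | must be quoted | proved in Lemma 2 |
| Rate of CG | asserted | must be quoted | same lemma |

The earlier route is also short once its imported results are granted. The saving is that the perturbation step disappears, and the three imported theorems reduce to one potential argument and one Taylor expansion. The price is completing a square in Lemma 2, which costs a factor of 2 inside a logarithm.

We do not claim (4) as a new convergence rate. For $q_k\le1$ it also follows from its classical case, where $u$ is the minimizer, by the triangle inequality. Our point is that the proof of the classical case already gives (4).

## 5 Related Work

Error bounds for implicit gradients predate iMAML. Pedregosa [11] showed that the error is eventually linear in the solver tolerance. Ghadimi and Wang [5, Lemma 2.2] gave an explicit global constant, which specializes to our constant $C$. Grazzi et al. [6] treated general fixed-point problems, measuring the linear solver against the exact solution of the inexact system. Ehrhardt and Roberts [3] obtained a priori and a posteriori bounds with no smallness condition, using Lipschitz continuity of the inverse Hessian. Ji and Liang [7] analyzed accelerated solvers without a global gradient bound.

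Closest to our argument is the work of Dagréou et al. [2]. They track the distance to the solution of the true linear system along non-accelerated stochastic steps, and they bound the outer gradient only at inner solutions. Their Lemma 3.4 contains our bound on (5), up to constants. We use this viewpoint for complete runs of AGD and CG.

The potential in Lemma 2 is the standard one for Nesterov's method [1, 9, 14]. That such arguments allow an arbitrary reference point is known from estimate sequences [9] and from Tseng [13]. Comparing CG with AGD through Krylov optimality is folklore, and Karimi and Vavasis [8] give a common potential for the two methods. What we add is the choice of the true meta-gradient as the reference point, and the resulting proof.

## 6 Conclusion

The iMAML guarantee follows from the convergence proof for Nesterov's method, centered once at $\phi^\star$ and once at $g^\star$. Two extensions come at no extra cost.

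**Warm starts.** Theorem 2 allows arbitrary starting points, including the practical choice $\phi_0=\theta$.

**Unbounded gradients.** The bound $B$ is needed only at $\phi^\star$, so quadratic test losses are covered.

## A Relationship to the Original Statement

**Iteration counts.** Theorem 2 of [12] guarantees error $\epsilon$ after

$$
2\sqrt\kappa\log\!\Big(8\kappa D\Big(\frac{B_1}{\epsilon}+\frac\rho\mu\Big)\Big)
\quad\text{and}\quad
2\sqrt\kappa\log\frac{4\kappa\lambda B}{\mu\epsilon}
$$

steps in the two stages, where $B_1=2\lambda\rho B/\mu^2+\lambda L/\mu$. The solver bound used there presumes a start at the origin. These counts exceed ours in (10), because $C\le B_1$ and $\sqrt{2\kappa}<2\kappa$.

**Hypotheses.** Assumption 2 below follows from the hypotheses of [12]. There, $G(\cdot,\theta)$ is convex, and the norm of the difference of its gradients at $x$ and $x'$ lies between $\mu\|x-x'\|$ and $\beta\|x-x'\|$. Letting $x'\to x$ gives $\mu I\preceq H\preceq\beta I$.

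We impose the bound $D$ only at the given $\theta$. It cannot hold for all $\theta$, since every $\phi$ is the inner solution for $\theta=\phi+\nabla\hat{\mathcal L}(\phi)/\lambda$.

**The quadratic.** Our $Q$ is $\lambda$ times the subproblem in Eq. 7 of [12], after restoring a factor $\tfrac12$ omitted there. Rescaling the objective together with its curvature constants does not change the iterates.

## B Optimization Preliminaries

For regular $f$, Taylor's theorem gives

$$
\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\beta2\|y-x\|^2. \tag{6}
$$

In particular, $f$ has a unique minimizer $x^\star$. Adding the lower bounds for the pairs $(u,x^\star)$ and $(x^\star,u)$ and applying Cauchy–Schwarz gives

$$
\|u-x^\star\|\le\|\nabla f(u)\|/\mu. \tag{7}
$$

**AGD.** With $\tau=1/\sqrt\kappa$ and $y_0=x_0$, the iterates $x_k$ are defined by

$$
x_{k+1}=y_k-\frac1\beta\nabla f(y_k),\qquad
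y_{k+1}=x_{k+1}+\frac{1-\tau}{1+\tau}(x_{k+1}-x_k). \tag{8}
$$

**CG.** Let $f$ be a regular quadratic with Hessian $A$. Put $r=\nabla f(x_0)$ and $K_k=\operatorname{span}\{r,Ar,\dots,A^{k-1}r\}$, with $K_0=\{0\}$. The $k$-th CG iterate minimizes $f$ over $x_0+K_k$ [10, Theorems 5.2 and 5.3]. If CG reaches $x^\star$ early, it stays there.

## C Compute and Memory Complexity

We use the cost model of [12].

**Assumption 1 (Hessian-vector products).** A product $\nabla^2\hat{\mathcal L}(\phi)v$ takes at most a constant multiple of the time of one gradient $\nabla\hat{\mathcal L}$. It uses at most twice the memory $\mathrm{Mem}(\nabla\hat{\mathcal L})$ of that gradient.

Started at the origin, Algorithm 1 computes $m$ gradients and at most $n$ Hessian-vector products. They run one after another in the same workspace. The cost is therefore $O(m+n)$ gradient computations and $2\,\mathrm{Mem}(\nabla\hat{\mathcal L})$ memory. As in [12], this count omits the single evaluation of $\nabla\mathcal L$ and the fixed number of vectors that the solvers keep.

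## D Proofs

**Lemma 1, restated.** *The meta-gradient exists, and $H(\phi^\star)g^\star=\lambda\nabla\mathcal L(\phi^\star)$.*

*Proof.* Let $J=\lambda H(\phi^\star)^{-1}$. Since $\nabla_\phi G(\phi^\star,\theta)=0$,

$$
\nabla_\phi G(\phi^\star+Jh,\ \theta+h)=H(\phi^\star)Jh-\lambda h+o(\|h\|)=o(\|h\|).
$$

Applying (7) to $G(\cdot,\theta+h)$ gives $\mathcal Alg^\star(\theta+h)=\phi^\star+Jh+o(\|h\|)$. As $J$ is symmetric, the chain rule yields $g^\star=J\nabla\mathcal L(\phi^\star)$. ∎

**Lemma 2, restated.** *For regular $f$ and every $u$, the $k$-th iterate $\hat x$ of AGD (or of CG, if $f$ is quadratic) satisfies $\|\hat x-u\|\le\frac2\mu\|\nabla f(u)\|+q_k\|x_0-u\|$.*

*Proof.* Let $x_k,y_k$ be as in (8). We use only that $f(\hat x)\le f(x_k)$. For AGD this is an equality. For CG it holds because $x_k,y_k\in x_0+K_k$, by induction from $\nabla f(y)=r+A(y-x_0)$.

Replacing $f$ by $(f(u+\cdot)-f(u))/\beta$, we may assume that $u=0$, $f(0)=0$, $\beta=1$ and $\mu=\tau^2$. Define

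$$
z_k=(1+\tau)y_k-x_k,\qquad E_k=2f(x_k)+\|z_k\|^2.
$$

Write $p=\nabla f(y_k)$ and

$$
a=y_k-(1-\tau)x_k=(1-\tau)z_k+\tau\,(\tau y_k).
$$

By (8), $z_{k+1}=x_{k+1}-(1-\tau)x_k=a-p$. We have

$$
\begin{aligned}
2f(x_{k+1})&\le 2f(y_k)-\|p\|^2,\\
2f(y_k)-2\langle p,a\rangle&\le 2(1-\tau)f(x_k)-\tau^3\|y_k\|^2,\\
\|a\|^2&\le(1-\tau)\|z_k\|^2+\tau^3\|y_k\|^2.
\end{aligned}
$$

The first line is the upper bound in (6), and the third is convexity of $\|\cdot\|^2$. The second combines the lower bounds

$$
f(x_k)\ge f(y_k)+\langle p,x_k-y_k\rangle,\qquad
0=f(0)\ge f(y_k)-\langle p,y_k\rangle+\tfrac{\tau^2}{2}\|y_k\|^2
$$

with weights $2(1-\tau)$ and $2\tau$. The sum of the three lines is $E_{k+1}\le(1-\tau)E_k$. Hence, whatever the sign of $E_0$,

$$
2f(\hat x)\le E_k\le(1-\tau)^kE_0.
$$

Let $s=\|\nabla f(0)\|/\tau^2$ and $R=\|x_0\|$. Using (6) at $x=0$, together with $z_0=\tau x_0$,

$$
2f(\hat x)\ge\tau^2\big(\|\hat x\|^2-2s\|\hat x\|\big),\qquad
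E_0\le\tau^2\big(2sR+2\kappa R^2\big).
$$

Since $(1-\tau)^k\le e^{-k\tau}\le q_k$ and $2\kappa e^{-k\tau}=q_k^2$, it follows that

$$
(\|\hat x\|-s)^2\le s^2+2s\,q_kR+q_k^2R^2=(s+q_kR)^2.
$$

Thus $\|\hat x\|\le2s+q_kR$. ∎

**Assumption 2 (Regularity).** The function $G(\cdot,\theta)$ is regular and $\mathcal L$ is differentiable. There are positive constants $B,D,L,\rho$ such that:

1. $\|\nabla\mathcal L(\phi^\star)\|\le B$ and $\|\phi^\star\|\le D$.
2. $\|\nabla\mathcal L(\phi)-\nabla\mathcal L(\phi^\star)\|\le L\|\phi-\phi^\star\|$ for all $\phi$.
3. $\|H(\phi)-H(\phi^\star)\|\le\rho\|\phi-\phi^\star\|$ for all $\phi$.

**Theorem 2 (Accuracy of the implicit meta-gradient).** *Under Assumption 2, let $C=\lambda\rho B/\mu^2+\lambda L/\mu$. The output of Algorithm 1 satisfies*

$$
\|g-g^\star\|\le2C\,q_m\|\phi_0-\phi^\star\|+q_n\|g_0-g^\star\|. \tag{9}
$$

*In particular, if $\phi_0=g_0=0$, then $\|g-g^\star\|\le\epsilon$ whenever*

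$$
m\ge2\sqrt\kappa\,\log\frac{4\sqrt{2\kappa}\,CD}{\epsilon},\qquad
n\ge2\sqrt\kappa\,\log\frac{2\sqrt{2\kappa}\,\lambda B}{\mu\epsilon}. \tag{10}
$$

*Under Assumption 1, this takes $O(m+n)$ gradient computations and $2\,\mathrm{Mem}(\nabla\hat{\mathcal L})$ memory.*

*Proof.* Lemma 1 gives $\|g^\star\|\le\lambda B/\mu$. It also gives (5), on subtracting $H(\phi^\star)g^\star-\lambda\nabla\mathcal L(\phi^\star)=0$ from $\nabla Q(g^\star)$. Therefore

$$
\|\nabla Q(g^\star)\|\le\big(\rho\|g^\star\|+\lambda L\big)\|\phi-\phi^\star\|\le\mu C\,\|\phi-\phi^\star\|. \tag{11}
$$

Apply Lemma 2 to $G(\cdot,\theta)$ with $u=\phi^\star$, and to $Q$ with $u=g^\star$:

$$
\|\phi-\phi^\star\|\le q_m\|\phi_0-\phi^\star\|,\qquad
\|g-g^\star\|\le2C\|\phi-\phi^\star\|+q_n\|g_0-g^\star\|.
$$

This proves (9). With zero starting points and (10), each term of (9) is at most $\epsilon/2$. The cost was counted in Appendix C. ∎

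**Remark (Other solvers).** Algorithm 2 of [12] also permits any solvers that return $\phi$ within $\delta$ of $\phi^\star$ and $g$ within $\delta'$ of the minimizer of $Q$. Inequality (11) holds for every $\phi$, so (7) applied to $Q$ gives $\|g-g^\star\|\le C\delta+\delta'$. The tolerances $\delta=\epsilon/(2C)$ and $\delta'=\epsilon/2$ therefore give accuracy $\epsilon$ in that form of the theorem as well.
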